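# Up to Constant Factors, There Are Six Order-invariant Ψ-dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the non-zero Ψ-dimensions of multi-valued function classes that are unchanged by increasing transformations of the labels. Up to constant factors independent of the number of labels, there are exactly six: the Natarajan dimension, the two GP-dimensions, the graph-dimension, the pseudo-dimension, and the dimension that admits all splits of the labels. An order-invariant Ψ-dimension bounds the density of the one-inclusion graph if and only if it dominates one of the two GP-dimensions. We also show that, for some classes with $k$ labels, a gap of order $\log k$ between the DS-dimension and the GP-dimension persists under every ordering of the labels. The same is true of the gap between the graph-dimension and the pseudo-dimension.

*Key words:* combinatorial problems, Ψ-dimension, one-inclusion graph, pseudo-dimension, graph-dimension, shifting

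## 1. Introduction

Ben-David, Cesa-Bianchi, Haussler, and Long [1] gave a general recipe for extending the VC-dimension to multi-valued functions. One fixes a family Ψ of admissible ways to split labels into two sides, and one calls a set of points shattered if admissible splits turn the class into a full Boolean cube on this set. With $k$ labels, all families that can separate any two labels yield the same dimension up to a factor $O(\log k)$. This says nothing when the number of labels is unbounded.

In that case the choice of Ψ matters, as one sees from the density of the one-inclusion graph, the quantity behind the mistake bounds in [4, 7, 12]:

- Simon and Szörényi [14] bounded the density by the pseudo-dimension and by the graph-dimension. Their proof passes through two auxiliary notions, the GP-dimension of Haussler and Long [8] and its mirror image, the GP′-dimension.
- Brukhim, Carmon, Dinur, Moran, and Yehudayoff [2] constructed classes of Natarajan dimension 1 and arbitrarily large density.
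- Pabbaraju [11], building on [6], bounded the density by the DS-dimension of [4]. This strengthens the bounds in [14]. The DS-dimension, however, is not a Ψ-dimension [5].

All dimensions defined in [14] depend only on the order of the labels. There are infinitely many Ψ-dimensions with this property: one may, for instance, split along unions of $r$ intervals, or set $r$ labels against a set of smaller ones. We ask how many of them are essentially different, and whether any of them gives a better bound on the density. We show the following:

- Every non-zero order-invariant Ψ-dimension is within constant factors of exactly one of six dimensions (Theorem 3.5). Four of them occur in [14]. The other two are the smallest and the largest possible one. We also determine, up to constant factors, which values the six can take simultaneously (Corollary 3.6).
- The two auxiliary dimensions in [14] are precisely the minimal order-invariant Ψ-dimensions that bound the density (Corollary 3.7).
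- If each class may choose the best order of its labels, exactly five types remain, and the DS-dimension is equivalent to none of them (Theorem 3.8 and Corollary 3.9).
- The counterexample to shifting in [14] applies to five of the six types. For the sixth, shifting costs only a constant factor (Section A).

To our knowledge, earlier comparisons concern individual dimensions or lose the factor $\log k$. The tools that we borrow are credited where they are used.

## 2. Definitions, Notations, and Observations

Labels are elements of $\mathbb N=\{0,1,\dots\}$, and $[k]=\{0,\dots,k\}$. A *class* is a non-empty finite set $F\subseteq\mathbb N^n$, for some $n$. Logarithms have base 2. We shall often use the estimate

$$\Phi(s,d):=\sum_{j\le d}\binom sj\le z^{-d}(1+z)^s\qquad(0<z\le1).\tag{1}$$

**Definition 2.1.**

1. A *split* is a pair $(A_0,A_1)$ of disjoint, non-empty, finite sets of labels, called its *sides*. A *distinguisher* is a set Ψ of splits that contains all splits with two singleton sides, and that is closed under exchanging the sides and under shrinking them to non-empty subsets.
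2. A set $I\subseteq\{1,\dots,n\}$ is *Ψ-shattered* by $F$ if there are splits $(A_{i,0},A_{i,1})\in\Psi$, $i\in I$, such that, for every $b\in\{0,1\}^I$, some $f\in F$ satisfies $f_i\in A_{i,b_i}$ for all $i\in I$. The largest size of such a set is $\Psi\text{-dim}(F)$.
3. The Ψ-dimension is *order-invariant* if $\Psi\text{-dim}(\sigma F)=\Psi\text{-dim}(F)$ for every class $F$ and every strictly increasing $\sigma:\mathbb N\to\mathbb N$, applied entrywise.
4. Two dimensions are *equivalent* if each is at most a constant times the other on all classes.

In [1], Ψ consists of maps from the labels to $\{0,1,*\}$. Taking finite subsets of the preimages of 0 and 1 leads to our formulation and leaves the dimension unchanged. The condition on singletons is automatic for an order-invariant dimension that is not identically zero, as the classes with $n=1$ and $|F|=2$ show.

**Definition 2.2.** The *word* of a split is obtained by listing $A_0\cup A_1$ in increasing order and writing $c$ for each label in $A_c$. A *language* is a set $L$ of non-constant binary words that contains $01$, is closed under complementation, and contains every non-constant subsequence of each of its words. We identify $L$ with the distinguisher formed by all splits whose word lies in $L$.

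Every language yields an order-invariant dimension. The following six languages are listed up to exchanging the sides.

| Name | Splits | Words |
|---|---|---|
| N (Natarajan [10]) | both sides are singletons | $01$ |
| GP | $A_1$ is a singleton above $A_0$ | $0^j1$ |
| GP′ | $A_0$ is a singleton below $A_1$ | $01^j$ |
| G (graph) | $A_1$ is a singleton | $0^i10^j$ |
| P (pseudo) | $\max A_0<\min A_1$ | $0^i1^j$ |
| U (unrestricted) | all | all |

The G′-dimension of [14] equals the G-dimension. The inclusions among these languages give

$$\text{N-dim}\ \le\ \text{GP-dim},\ \text{GP}'\text{-dim}\ \le\ \text{G-dim},\ \text{P-dim}\ \le\ \text{U-dim}.\tag{2}$$

It is also immediate that $\Psi\text{-dim}(F\times F')=\Psi\text{-dim}(F)+\Psi\text{-dim}(F')$.

**Definition 2.3.**

1. The graph $G_F$ has node set $F$. Two nodes are adjacent if they are consecutive points of $F$ on an axis-parallel line. The *density* of $G_F$ is its ratio of edges to nodes.
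2. An *$i$-neighbor* of a vector differs from it in coordinate $i$ and nowhere else. A *pseudo-cube* is a class in which every vector has an $i$-neighbor for every $i$. The largest $|I|$ such that the projection of $F$ to $I$ contains a pseudo-cube is $\text{DS-dim}(F)$.

We use three known results.

- **(A)** $\mathrm{density}(G_F)\le\min\{\text{GP-dim}(F),\text{GP}'\text{-dim}(F)\}$ for every class $F$ [14].
- **(B)** For arbitrarily large $n$, there is a pseudo-cube $F\subseteq\mathbb N^n$ with $\text{N-dim}(F)=1$ [2]. Every axis-parallel line that meets $F$ does so at least twice, so $\mathrm{density}(G_F)\ge n/2$.
- **(C)** If $F\subseteq\{1,\dots,r\}^s$ and $\text{N-dim}(F)\le d$, then $|F|\le\sum_{j\le d}\binom sj\binom r2^j$ [8]. The case $r=2$ is Sauer's Lemma [13].

For later use, we observe that

$$\text{N-dim}\le\text{DS-dim}\le\text{GP-dim}.\tag{3}$$

The first inequality is clear. For the second, let $t$ be the lexicographically largest vector of a pseudo-cube, and put $f^\emptyset=t$. For a non-empty set $S$ of coordinates with $j=\min S$, let $f^S$ be a $j$-neighbor of $f^{S\setminus\{j\}}$ in the pseudo-cube. The first coordinate in which $f^S$ differs from $t$ is $j$, so $f^S_j<t_j$. By induction, $f^S$ is smaller than $t$ on $S$ and equal to $t$ elsewhere.

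## 3. Main Results

The classification rests on four lemmas. The first one reduces dimensions to languages.

**Lemma 3.1.** *For every distinguisher Ψ, there is a language $L$ with the following property. For every $k\ge1$, some strictly increasing $\sigma$ satisfies $\Psi\text{-dim}(\sigma F)=L\text{-dim}(F)$ for all classes $F$ with labels in $[k]$. In particular, every order-invariant Ψ-dimension is the dimension of a language.*

**Proof** Color each set $A$ of $s$ labels by the set of words of those splits in Ψ whose sides have union $A$. For each $s$, there are finitely many colors. Ramsey's theorem yields infinite sets $Y_2\supseteq Y_3\supseteq\cdots$ of labels such that all $s$-subsets of $Y_s$ have the same color $L_s$.

Let $L=\bigcup_sL_s$. Since Ψ is a distinguisher and the sets $Y_s$ are nested, $L$ is a language. Let $\sigma$ enumerate $Y_{k+1}$ in increasing order. A split within $[k]$ has its word in $L$ if and only if its image under $\sigma$ lies in Ψ. The lemma follows because shattering splits can always be shrunk to the labels that occur in the class. •

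The next lemma applies the counting argument of [1] to groups of labels in place of single labels.

**Lemma 3.2.** *Let Ψ be a distinguisher, let $r\ge2$, and let $F$ shatter $I$ by means of arbitrary splits. Suppose that the sides of each of these splits can be partitioned into at most $r$ cells altogether, in such a way that any two different cells form a split in Ψ. Then $|I|\le5\log r\cdot\Psi\text{-dim}(F)$.*

**Proof** Let $s=|I|$ and $d=\Psi\text{-dim}(F)$. Take $2^s$ vectors that witness the shattering, project them to $I$, and replace each entry by the number of its cell. We obtain $2^s$ different vectors. A set that they N-shatter is Ψ-shattered by $F$. Thus (C) gives

$$2^s\le\sum_{j\le d}\binom sj\left(\frac{r^2}{2}\right)^j\le r^{2d}\left(\frac32\right)^s .$$

It remains to note that $2/\log(4/3)<5$. •

A split in G has at most three natural cells: the singleton, the labels below it, and the labels above it. An arbitrary split can be cut into singletons. Therefore

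$$\text{G-dim}(F)\le8\cdot\text{P-dim}(F),\qquad \text{U-dim}(F)\le5\log k\cdot\text{N-dim}(F),\tag{4}$$

where the second inequality assumes that $F$ uses at most $k$ labels, $k\ge2$.

The third lemma is a weighted version of the case $|Z|=1$ of Lemma 3.6 of Kerr and Li [9], a case that they attribute to earlier work. The idea of fixing the set $S^+$ comes from their proof, and their lemma already implies (6) with an unspecified constant. We need the weighted version for Theorem 3.8.

**Lemma 3.3.** *Let $I$ be a set of $s$ coordinates with levels $t_i$, $i\in I$. Suppose that, for each $S\subseteq I$, the vector $f^S\in F$ satisfies $\{i\in I: f^S_i\ne t_i\}=S$. Put $S^+=\{i\in S:f^S_i>t_i\}$ and $S^-=S\setminus S^+$. Then*

$$\sum_{S\subseteq I}4^{-|S^+|}\le\left(\frac54\right)^s\Phi(s,\text{GP-dim}(F)),\tag{5}$$

*and the same holds with $S^-$ and GP′. Consequently, every class satisfies*

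$$\text{G-dim}(F)\le12\,\bigl(\text{GP-dim}(F)+\text{GP}'\text{-dim}(F)\bigr).\tag{6}$$

**Proof** Let $a$ and $a'$ be the GP-dimension and the GP′-dimension of $F$. Fix $T\subseteq I$, and consider the sets $S$ with $S^+=T$. Each of them is determined by $S^-\subseteq I\setminus T$. For $i\in I\setminus T$, we have $f^S_i<t_i$ if $i\in S^-$, and $f^S_i=t_i$ otherwise. Hence the family of these sets $S^-$ has VC-dimension at most $a$, and so it has at most $\Phi(s,a)$ members. Since $\sum_T4^{-|T|}=(5/4)^s$, we obtain (5). The statement for $S^-$ is symmetric.

Now let $I$ be a largest G-shattered set. The Cauchy–Schwarz inequality and (1) with $z=1/20$ give

$$\left(\frac32\right)^s=\sum_{S\subseteq I}2^{-|S^+|}2^{-|S^-|}\le\left(\frac54\right)^s\sqrt{\Phi(s,a)\Phi(s,a')}\le\left(\frac{21}{16}\right)^s20^{(a+a')/2}.$$

Since $\log20/\log(8/7)<23$, (6) follows. •

To separate the dimensions, we use four test classes. Fix $s\ge1$ and a bijection $\rho:\{0,1\}^s\to\{1,\dots,2^s\}$. Each test class consists of vectors $f^b\in\mathbb N^s$, one for each $b\in\{0,1\}^s$. The first two are ordered copies of a standard example that separates N from G; see [3].

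**Lemma 3.4.** *The classes defined by the following table have the dimensions shown.*

| Class | $f^b_i$ if $b_i=0$ | $f^b_i$ if $b_i=1$ | N | GP | GP′ | G | P | U |
|---|---|---|---|---|---|---|---|---|
| $C_{\rm GP}(s)$ | $\rho(b)$ | $2^s+1$ | 1 | $s$ | 1 | $s$ | $s$ | $s$ |
| $C_{\rm GP'}(s)$ | $0$ | $\rho(b)$ | 1 | 1 | $s$ | $s$ | $s$ | $s$ |
| $C_{\rm P}(s)$ | $\rho(b)$ | $2^s+\rho(b)$ | 1 | 1 | 1 | 1 | $s$ | $s$ |
| $C_{\rm U}(s)$ | $\rho(b)$ | $\rho(b)$ | 1 | 1 | 1 | 1 | 1 | $s$ |

*Moreover, $C_X(s)$ shatters all $s$ coordinates by splits in $X$ with at most $2^s$ labels each.*

**Proof** In coordinate $i$, use the split $(\{f^b_i:b_i=0\},\{f^b_i:b_i=1\})$. This proves the last sentence and, by (2), all entries $s$. All dimensions are at least 1 because each class has at least two vectors.

Suppose that two coordinates are shattered and that the split in one of them has a singleton side $\{t\}$. Then two different vectors have entry $t$ in that coordinate. This is impossible in $C_{\rm P}(s)$ and $C_{\rm U}(s)$, so both have G-dimension 1. In $C_{\rm GP}(s)$, it forces $t$ to be the largest label, so the GP′-dimension is 1. Symmetrically, $C_{\rm GP'}(s)$ has GP-dimension 1.

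Finally, P-shattering two coordinates requires two vectors that are incomparable in the componentwise order, and $C_{\rm U}(s)$ has no such pair. The remaining entries follow from (2). •

We can now prove the classification. The *type* $X$ of a language $L$ is defined by the following table.

| $L$ contains, for all $j\ge1$ | $L$ misses, for some $m$ | Type |
|---|---|---|
| $(01)^j$ | | U |
| $0^j1^j$ | $(01)^m$ | P |
| $0^j1$ and $01^j$ | $0^m1^m$ | G |
| $0^j1$ | $01^m$ | GP |
| $01^j$ | $0^m1$ | GP′ |
| | both $0^m1$ and $01^m$ | N |

Since $L$ is closed under subsequences, exactly one row applies. For $X\ne\mathrm U$, we let $m\ge2$ be the smallest number that satisfies the second column.

**Theorem 3.5.** *For every distinguisher Ψ whose dimension is order-invariant, the Ψ-dimension is equivalent to exactly one of the dimensions N, GP, GP′, G, P, U. More precisely, the only language of type U is U itself, and a language $L$ of type $X\neq\mathrm U$ satisfies*

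$$\tfrac1{24}\,X\text{-dim}(F)\le L\text{-dim}(F)\le5\log(3m)\cdot X\text{-dim}(F)\tag{7}$$

*for all classes $F$. The upper bound has the right order for every such $L$: some class of $X$-dimension 1 has $L$-dimension at least $\lfloor\log(m-1)\rfloor$.*

**Proof** By Lemma 3.1, it suffices to consider languages. The six dimensions are pairwise inequivalent because their columns in Lemma 3.4 are pairwise different and $s$ is arbitrary. Every word of length at most $j$ is a subsequence of $(01)^j$, which settles type U.

If $X\ne\mathrm G$, then $X\subseteq L$, and the lower bound in (7) holds with constant 1. If $X=\mathrm G$, then $L$ contains GP and GP′, and the lower bound follows from (6).

For the upper bound, consider a split with word $w\in L$. By Lemma 3.2, it suffices to cut it into at most $3m$ cells, any two of which form a split in $X$. Recall that the complement of a missing word is missing too.

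**Case 1:** $X=\mathrm P$.
A word with at least $2m$ runs (maximal constant blocks) contains $(01)^m$ or $(10)^m$. Hence $w$ has fewer than $2m$ runs, and we take these as cells.

**Case 2:** $X=\mathrm G$.
Suppose that both letters occur at least $2m-1$ times in $w$. Consider the shortest prefix in which some letter occurs $m$ times. The other letter occurs at least $m$ times after this prefix. Thus $w$ contains $0^m1^m$ or $1^m0^m$, a contradiction. So one side has at most $2m-2$ labels. We cut this side into singletons and keep the other side as one cell.

**Case 3:** $X=\mathrm{GP}$ or $X=\mathrm{GP}'$.
By symmetry, assume that $X=\mathrm{GP}$ and that $w$ starts with 0. Since $w$ avoids $01^m$, it has at most $m-1$ ones. Since it avoids $10^m$, it has at most $m-1$ zeros after its first run. We keep the first run as one cell and cut the rest into singletons. Of any two cells, one is then a singleton lying above the other.

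**Case 4:** $X=\mathrm N$.
The bounds from Case 3 hold. In addition, the first run has length at most $m-1$, because $w$ avoids $0^m1$. So $w$ has length at most $3m-3$, and we use singletons only.

This proves (7). For the last claim, let $s=\lfloor\log(m-1)\rfloor$, where we may assume that $s\ge1$. By the minimality of $m$, the language $L$ contains a word from the second column of its row with $m-1$ in place of $m$. Since $2^s\le m-1$, Lemma 3.4 provides a class of $L$-dimension $s$ and $X$-dimension 1. For the types P, G, GP, GP′, it is $C_{\rm U}(s)$, $C_{\rm P}(s)$, $C_{\rm GP'}(s)$, $C_{\rm GP}(s)$, respectively. For type N, it is one of the last two. •

By Lemma 3.1, the classification remains valid if increasing maps are allowed to change the Ψ-dimension by a bounded factor.

By (2) and (6), the G-dimension is equivalent to the maximum of the two GP-dimensions. Up to constant factors, the other five dimensions obey no constraints beyond (2) and (4):

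**Corollary 3.6.** *Let $k$ and the numbers $d_X$ be positive integers such that*

$$d_{\rm N}\le d_{\rm GP},\,d_{\rm GP'}\le d_{\rm P}\le d_{\rm U}\le d_{\rm N}\log k.$$

*Then some class $F$ with labels in $[2k]$ satisfies $d_X/2\le X\text{-dim}(F)\le4d_X$ for all five choices of $X$.*

**Proof** Put $s_X=\lfloor d_X/d_{\rm N}\rfloor\le\log k$. Let $F$ be the product of $d_{\rm N}$ copies of each of the four classes $C_Y(s_Y)$. By Lemma 3.4, the largest $X$-dimension among these four classes is $s_X$. Additivity gives $d_{\rm N}s_X\le X\text{-dim}(F)\le4d_{\rm N}s_X$. •

We return to the density.

**Corollary 3.7.** *Let Ψ be a distinguisher whose dimension is order-invariant. The following statements are equivalent.*

1. *Some function $\varphi:\mathbb N\to\mathbb R$ satisfies $\mathrm{density}(G_F)\le\varphi(\Psi\text{-dim}(F))$ for all $F$.*
2. *The Ψ-dimension is not equivalent to the N-dimension.*
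3. *$\Psi\text{-dim}\ge\text{GP-dim}$ on all classes, or $\Psi\text{-dim}\ge\text{GP}'\text{-dim}$ on all classes.*
4. *$\mathrm{density}(G_F)\le\Psi\text{-dim}(F)$ for all $F$.*

**Proof** Statement 1 implies 2 by (B). If 2 holds, the language from Lemma 3.1 does not have type N. It therefore contains GP or GP′, which gives 3. Statement 3 implies 4 by (A), and 4 clearly implies 1. •

The density does not depend on the order of the labels, so one may apply (A) after choosing the most favorable order. Let $\Psi^*\text{-dim}(F)$ be the minimum of the Ψ-dimension over all injective relabelings of $F$, chosen separately in each coordinate. This does not affect N, G, or U, and it identifies GP with GP′. The DS-dimension is unchanged by relabeling as well. By (2), (3), and (4),

$$\text{N-dim}\le\text{DS-dim}\le\text{GP}^*\text{-dim}\le\text{G-dim}\le8\cdot\text{P}^*\text{-dim}\le8\cdot\text{U-dim}.\tag{8}$$

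One might hope that a good order brings GP down to DS, and P down to G. On the four test classes it does. In general, both gaps can be as large as (4) permits.

**Theorem 3.8.** *Let $d,s\ge1$ be integers.*

1. *Some class with at most $2^{2s+4}$ labels has $\text{DS-dim}\le2d$ and $\text{GP}^*\text{-dim}\ge ds/23$.*
2. *Some class with $2^s$ labels has $\text{G-dim}\le2d$ and $\text{P}^*\text{-dim}\ge d(s/13-1)$.*

**Proof** The starred dimensions are additive on products, since coordinates are relabeled separately. The DS-dimension is subadditive, since a non-empty slice of a pseudo-cube is a pseudo-cube. It therefore suffices to treat $d=1$.

*Part 1.* Choose a prime $p$ with $2^{s+1}<p<2^{s+2}$, and use $\mathbb F_p^2$ as the label set. Let $I=\{1,\dots,s\}$, and let $\rho$ number the subsets of $I$ from 1 to $2^s$. The vectors $e_i=(1,i)$, $i\in I$, are pairwise linearly independent. For each triple $(c,\varepsilon,S)$ with *center* $c\in\mathbb F_p^2$, sign $\varepsilon=\pm1$, and $S\subseteq I$, the class $F$ contains the vector given by

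$$f^{c,\varepsilon,S}_i=\begin{cases}c+\varepsilon\rho(S)e_i&\text{if }i\in S,\\ c&\text{otherwise.}\end{cases}$$

These vectors have two properties.

- Vectors from triples with different centers $c,c'$ agree in at most one coordinate. Indeed, agreement in coordinate $i$ forces $c-c'$ to be a multiple of $e_i$.
- If two triples have the same center $c$, and their vectors share an entry different from $c$ in some coordinate, then the triples are equal. Indeed, the numbers $\pm1,\dots,\pm2^s$ are distinct modulo $p$.

Suppose that a projection of $F$ to at least three coordinates contains a pseudo-cube. Fix a triple for each of its vectors. By the first property, neighbors have the same center. Of two $i$-neighbors, at least one, say $u$, has an entry $u_i$ different from this center. By the second property, a $j$-neighbor of $u$ with $j\ne i$ has the same triple as $u$, which is absurd. Hence $\text{DS-dim}(F)\le2$.

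Now order the labels arbitrarily in each coordinate, and let $a$ be the resulting GP-dimension. For each $(c,\varepsilon)$, Lemma 3.3 applies to the vectors $f^{c,\varepsilon,S}$, with all levels equal to $c$.

Choose $(c,\varepsilon)$ uniformly at random. For fixed $S$ and $i\in S$, the involution

$$(c,\varepsilon)\mapsto(c+\varepsilon\rho(S)e_i,\,-\varepsilon)$$

exchanges the center with the $i$-th entry. Thus $i\in S^+$ has probability $1/2$, and $\mathbb E|S^+|=|S|/2$. Jensen's inequality, (5), and (1) yield

$$\left(\frac32\right)^s=\sum_S4^{-|S|/2}\le\mathbb E\sum_S4^{-|S^+|}\le\left(\frac54\right)^s\Phi(s,a)\le\left(\frac{21}{16}\right)^s20^a .$$

It follows that $a\ge s/23$.

*Part 2.* Let $q=2^s$, and let $F$ consist of the value tables of the $q^2$ affine functions $\mathbb F_q\to\mathbb F_q$. G-shattering three coordinates requires two different vectors that agree in two coordinates. Hence $\text{G-dim}(F)\le2$.

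Order the labels arbitrarily in each coordinate $x\in\mathbb F_q$, and let $a$ be the resulting P-dimension. Let $\chi_x(f)\in\{0,1\}$ indicate whether $f_x$ lies in the upper half of the order at $x$. For uniformly random $f\in F$, these $q$ bits are unbiased and pairwise independent.

Let $\alpha(f,g)$ be the fraction of coordinates $x$ with $\chi_x(f)=\chi_x(g)$. For fixed $g$, it has mean $1/2$ and variance $1/(4q)$. By Chebyshev's inequality, it exceeds $3/4$ with probability at most $4/q$.

Draw $f,g\in F$ and $x_1,\dots,x_s\in\mathbb F_q$ independently and uniformly. The bits of $f$ and $g$ agree at all of $x_1,\dots,x_s$ with probability

$$\mathbb E\,\alpha(f,g)^s\le(3/4)^s+4/q\le5\,(3/4)^s .$$

Fix $x_1,\dots,x_s$ for which this bound holds. A distribution on $M$ points has collision probability at least $1/M$, so $F$ induces at least $(4/3)^s/5$ bit patterns on these coordinates. The set of patterns has VC-dimension at most $a$. Sauer's Lemma and (1) with $z=1/9$ give $(4/3)^s/5\le9^a(10/9)^s$. Hence $9^{a+1}\ge(6/5)^s$, and $a\ge s/13-1$. •

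**Corollary 3.9.** *For every distinguisher Ψ whose dimension is order-invariant, the $\Psi^*$-dimension is equivalent to exactly one of $\mathrm N$, $\mathrm{GP}^*$, $\mathrm G$, $\mathrm P^*$, $\mathrm U$. None of these is equivalent to the DS-dimension.*

**Proof** Equivalence is preserved by minimizing over relabelings. In view of Theorem 3.5, it suffices to show that each of the five steps in (8) has an unbounded ratio. From left to right, this is witnessed by (B), Part 1 of Theorem 3.8, $C_{\rm GP'}(s)$, Part 2 of Theorem 3.8, and $C_{\rm U}(s)$. •

## A. Shifting and the Six Dimensions

The shifting operator $S_i$ acts on each line in direction $i$. If the line contains $h$ points of $F$, they are moved to the levels $0,\dots,h-1$. The proof in [12] that was corrected in [14] assumed that this cannot increase the P-dimension.

No other distinguisher has this property either. Consider

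$$F=\{000,\ 001,\ 011,\ 012,\ 100,\ 102,\ 110,\ 111\}.$$

Then $S_3(F)=\{0,1\}^3$ has Ψ-dimension 3 for every distinguisher Ψ. If $F$ itself U-shattered all three coordinates, its eight vectors would realize eight different patterns. The third split would then separate each of the pairs $\{0,1\}$, $\{1,2\}$, $\{0,2\}$, which is impossible.

If we tolerate a constant factor, exactly one type survives.

**Proposition A.1.** *If $\tilde F$ arises from $F$ by any sequence of operators $S_i$, then $\text{U-dim}(\tilde F)\le9\cdot\text{U-dim}(F)$. For a language $L$ of any other type, $L\text{-dim}(\tilde F)$ is not bounded by any function of $L\text{-dim}(F)$.*

**Proof** For every $d$, Section A of [14] gives a class of P-dimension 1 that can be shifted to $\{0,1\}^d$. By (2), (4), and (7), every language of type other than U has bounded dimension on these classes. This proves the second claim.

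We turn to the first claim. After $S_i$ has been applied, the class is closed under decreasing coordinate $i$. For $j\ne i$, the number of points on a line in direction $j$ is then a non-increasing function of coordinate $i$, so $S_j$ preserves this closure. Repeated applications of $S_i$ therefore have no effect. After renumbering the coordinates, we may assume that $\tilde F=S_1\circ\cdots\circ S_r(F)$. Put $F^j=S_{j+1}\circ\cdots\circ S_r(F)$, so that $F^0=\tilde F$ and $F^r=F$.

Let $u=\text{U-dim}(F)$, let $I$ be U-shattered by $\tilde F$, and let $J=I\cap\{1,\dots,r\}$. The classes $F$ and $\tilde F$ have the same projection to the coordinates beyond $r$. Hence $|I\setminus J|\le u$. Every split has a side that avoids 0, so some $v\in\tilde F$ satisfies $v_j\ge1$ for all $j\in J$.

Starting with $W_0=\{v\}$, we construct sets $W_j\subseteq F^j$ and, for each $j\in J$, a 2-coloring of the labels in coordinate $j$. We maintain two properties: the vectors in $W_j$ agree with $v$ beyond coordinate $j$, and they have pairwise different color patterns on $J\cap\{1,\dots,j\}$.

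Since $F^{j-1}=S_j(F^j)$, the line in direction $j$ through any $w\in W_{j-1}$ contains at least $v_j+1$ points of $F^j$.

- If $j\notin J$, replace each $w$ by one such point.
- If $j\in J$, select two such points for each $w$. A random 2-coloring separates each pair with probability $1/2$, so some coloring separates at least half of the pairs. Keep both points of each separated pair and one point of every other pair.

Both properties are preserved, and $|W_r|\ge(3/2)^{|J|}$. The color patterns of $W_r\subseteq F$ form a binary class of VC-dimension at most $u$. Sauer's Lemma and (1) with $z=1/6$ give $(9/7)^{|J|}\le6^u$. Thus $|J|\le8u$, and $|I|\le9u$. •
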